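# Nearly Tight Information Theoretic Lower Bounds for Generative Fully-Connected Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backwards generative network of Yang and Honorio, in which a binary label generates the input through $d$ noisy layers of width $p$ and rank $r$. They proved that $\Omega(dr\log r+p)$ samples are necessary for exact recovery, and $\Omega(r\log r+p)$ for avoiding an exponentially small excess risk. Using ReLU activations, we improve both bounds to $\Omega(drp/\varepsilon^2)$, where $\varepsilon$ is the separation between hypotheses or the excess risk. The result holds for weight matrices of spectral norm at most one, every noise level, rank at least polylogarithmic in $dp$, and $\varepsilon$ below an explicit threshold. An upper bound matches it up to one logarithmic factor.

## 1 Introduction

**Motivation.** Yang and Honorio (2020) introduced a generative network in order to prove sample complexity lower bounds for deep learning. Their hard networks have linear activations, weights of spectral norm at most one, and Gaussian noise in every layer.

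Their results leave two questions open. First, their excess risk bound has no dependence on depth. Second, their exact recovery bound uses a class in which $(r!)^{d-1}$ parameters share each distribution, so for $d,r\ge2$ recovery fails at every sample size. Thus neither bound shows that depth makes the data distribution harder to learn.

It is not obvious that it should. Every layer adds noise and no layer can amplify a signal, so the last layers might erase the contribution of the earlier ones.

**Contribution.** We show that a constant fraction of all $\Theta(drp)$ parameters can influence the Bayes classifier in orthogonal ways. This gives the lower bound $\Omega(drp/\varepsilon^2)$, both for excess risk and for exact recovery in an identifiable class. At full rank, the excess risk bound rises from $p\log p$ to $dp^2/\varepsilon^2$. For small noise and $d\le p$, we also obtain this full-rank bound for every $\varepsilon$ below a universal constant.

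## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 2.1 The backwards generative network

Let $\phi(z)=\max(z,0)$ act coordinatewise, and let $\sigma>0$. A parameter $W=(w_0,W_1,\dots,W_d)$ generates $(x,y)$ by
$$
y\sim\mathrm{Uniform}\{\pm1\},\qquad z_0=yw_0+\sigma\xi_0,\qquad z_t=W_t\phi(z_{t-1})+\sigma\xi_t,\qquad x=z_d, \tag{1}
$$
where the $\xi_t\sim N(0,I_p)$ are independent. There are no biases. Let $P_W$ be the law of $(x,y)$, and let
$$
\mathcal F_{p,d,r}=\{W:\ |w_0|\le1,\ \|W_t\|\le1,\ \operatorname{rank}W_t\le r\text{ for all }t\}.
$$

### 2.2 Minimax framework

Nature draws $W^*$ uniformly from a finite subset of $\mathcal F_{p,d,r}$, and a decoder sees $n$ independent samples from $P_{W^*}$. A lower bound for this problem is also a minimax lower bound for every larger class.

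For exact recovery, the decoder must output $W^*$. We call a class **$\varepsilon$-separated** if the laws of any two distinct members are at total variation (TV) distance greater than $\varepsilon$. Such a class is identifiable.

For prediction, the decoder may output any classifier $f:\mathbb R^p\to\{\pm1\}$. Its **excess risk** is
$$
P_{W^*}(f(x)\ne y)-\inf_gP_{W^*}(g(x)\ne y).
$$

## 3 Information-Theoretic Sample Complexity Bounds

### 3.1 Main theorems

Put $\mu=\min(1,1/\sigma)$ and $L=d\,p^{\log p/\log r}$. For a sufficiently large universal constant $C_0$, consider the condition
$$
d\ge C_0,\qquad C_0\log^2(dp)\le r\le p,\qquad 0<\varepsilon\le\mu^2L^{-40}. \tag{2}
$$
The threshold on $\varepsilon$ is inverse polynomial in $d$ and $p$ whenever $r\ge p^{\Omega(1)}$. We have not optimized the exponent.

**Theorem 3.1 (Lower bound for exact recovery).** *Under (2), there is an $\varepsilon$-separated class $\mathcal G'\subset\mathcal F_{p,d,r}$ such that, if $W^*$ is uniform on $\mathcal G'$ and*
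$$n\le c\,drp/\varepsilon^2,$$
*then every decoder fails to recover $W^*$ with probability at least $1/2$.*

**Theorem 3.2 (Lower bound for excess risk).** *Under (2), there is a finite class $\mathcal G\subset\mathcal F_{p,d,r}$ such that, if $W^*$ is uniform on $\mathcal G$ and*
$$n\le c\,drp/\varepsilon^2,$$
*then every decoder has excess risk greater than $\varepsilon$ with probability at least $1/2$.*

**Theorem 3.3 (Constant accuracy under small noise).** *Let $C_0\le d\le r\le p$, $0<\varepsilon\le c$ and $\sigma\le(\varepsilon/p)^{12}$. Then the conclusions of Theorems 3.1 and 3.2 hold for $n\le c\,dr^2/\varepsilon^2$.*

**Theorem 3.4 (Upper bound).** *For all $d,p,r,\sigma$ and $0<\varepsilon\le1/2$, suppose that*
$$n\ge C\,\frac{drp}{\varepsilon^2}\log\frac{dp(1+1/\sigma)}{\varepsilon}.$$
*Then some decoder has excess risk at most $\varepsilon$ with probability at least $3/4$, for every $W^*\in\mathcal F_{p,d,r}$. Exact recovery in any $\varepsilon$-separated subclass is possible with the same probability.*

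**Remark 1.** Under (2), both problems have sample complexity $drp/\varepsilon^2$ up to one logarithmic factor. For $r=p\ge d\ge C$ and $\sigma\le p^{-C}$, Theorems 3.1–3.3 together cover every $\varepsilon\le c$.

**Remark 2.** A nonlinear activation is necessary for Theorem 3.2. With linear activations the Bayes classifier is a halfspace, so $O(p/\varepsilon^2)$ samples suffice at every depth. The same number suffices to compete with the linear predictors used by Yang and Honorio. This is why we measure risk against the Bayes classifier.

**Remark 3.** At fixed $\sigma$, the accuracy $\varepsilon$ must decay polynomially in $d$. Two runs of $T$ nonexpansive steps with noise $N(0,\sigma^2I)$, started at $z$ and $z'$, end at KL divergence at most $|z-z'|^2/(2T\sigma^2)$ (Feldman et al, 2018). By Pinsker's inequality, every classifier therefore has excess risk at most $1/(\sigma\sqrt{d+1})$.

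### 3.2 Construction of the hypothesis class

Dividing (1) by $\sigma$, we may assume unit noise and $|w_0|\le1/\sigma$. Put
$$\lambda=1-1/d,\qquad \gamma=1/r,\qquad \beta=1/p,\qquad m=\lfloor r/4\rfloor.$$
Section A.3 provides odd integers $k,\ell$ and integers $q,b$ with $q^k\asymp d$ and $b^\ell\asymp p$. A *neuron* is one coordinate, followed through the layers. All weights not specified below are zero.

**Registers.** A register is a neuron with self-weight $\lambda$, so that $Z_t=\lambda\phi(Z_{t-1})+\xi_t$. Its *reading* is $U_t=\phi(Z_t)/\sqrt d$. We use:

- two *label registers* $A,A'$, on which $w_0=(\mu/2,-\mu/2)$;
- $k$ *tag blocks*, each with $q$ pairs of registers;
- $\ell$ *index blocks*, each with $b$ registers;
- $m$ *accumulators*, which receive an additional input below.

In $W_d$, the rows of the two label registers are set to zero.

**Gates.** A multiplication gate has four neurons and output
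$$
J(s,u)=\frac12\sum_{e,e'=\pm1}ee'\,\phi\Big(\frac{es+e'u}{2}+\xi_{e,e'}\Big).
$$
This is the four-neuron multiplier of Lin, Tegmark and Rolnick (2017), with the noise supplying the smoothness it needs. We use $k$ such gates and one *wide gate* with $2b^\ell$ neurons.

Choose a set $\mathcal T$ of $q^k$ consecutive layers in $[d/2,3d/4]$ and a bijection $\tau:\mathcal T\to[q]^k$. For each $t\in\mathcal T$, the network performs the following computation.

1. It reads $s_0=(\phi(A)-\phi(A'))/d$ from layer $t-k-2$.
2. For $i=1,\dots,k$, gate $i$ computes $s_i=J(\gamma s_{i-1},\gamma u_i)$ in layer $t-k-2+i$. Here $u_i$ is the difference of the two readings, in the preceding layer, of pair $\tau_i(t)$ of tag block $i$.
3. In layer $t-1$, the wide gate has neurons
$$z_{e,a}=\beta\Big(es_k+\sum_{j=1}^\ell U_{j,a_j}\Big)+\xi_{e,a},\qquad e=\pm1,\quad a\in[b]^\ell,$$
where $U_{j,a_j}$ is the reading of register $a_j$ of index block $j$ in layer $t-2$. Its output is
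$$V_t=O^{\otimes\ell}\Big(\frac{\phi(z_{+,a})-\phi(z_{-,a})}{\sqrt2}\Big)_{a}\in\mathbb R^Q,\qquad Q=(b-1)^\ell.$$
The matrix $O\in\mathbb R^{(b-1)\times b}$ has orthonormal rows orthogonal to the all-ones vector.
4. In layer $t$, it adds $\Theta_tV_t$ to the accumulators, where $\Theta_t\in\mathbb R^{m\times Q}$.

In any layer, each gate serves at most one $t$, so these computations can run together. Only $\Theta=(\Theta_t)_{t\in\mathcal T}$ varies across hypotheses. It has $D=q^kmQ$ entries.

**Lemma 3.5 (Admissibility).** *We have $D\ge c\,drp$. If every $\|\Theta_t\|\le1/(3\sqrt d)$, the network belongs to $\mathcal F_{p,d,r}$.*

### 3.3 Proof sketch

Let $P_0$ be the law at $\Theta=0$, with expectation $E_0$. Under $P_0$, the label and all coordinates of $x$ are independent. Let $\xi_{t,j}$ be the noise of accumulator $j$ in layer $t$.

The derivative of the likelihood in row $j$ of $\Theta_t$ is $E_0[\xi_{t,j}V_t\mid x,y]$. The tags give different layers different parities, which makes these derivatives nearly orthonormal after scaling.

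**Lemma 3.6 (Orthonormal features).** *There are $\Psi_{t,j}:\mathbb R^p\to\mathbb R^Q$ and scalars $|\rho_t|\ge c\mu L^{-18}$ such that*
$$E_0[\xi_{t,j}V_t\mid x,y]=\rho_t\big(y\Psi_{t,j}(x)+\mathcal E_{t,j}\big),\qquad E_0|\mathcal E_{t,j}|^2\le CQ/r.$$
*The vector $\Psi=(\Psi_{t,j})\in\mathbb R^D$ satisfies $E_0\Psi\Psi^\top=I$ and $E_0|\Psi|^4\le CD^2$.*

The fourth moment bound prevents the features from concentrating on rare inputs. The next lemma turns such features into lower bounds. Like Yang and Honorio, we use the neighborhood form of Fano's method (Duchi and Wainwright, 2013).

**Lemma 3.7 (From features to lower bounds).** *Let $P_0$ be any law under which $y$ is uniform and independent of $x$. Let $\Psi(x)\in\mathbb R^D$ satisfy $E_0\Psi\Psi^\top=I$ and $E_0|\Psi|^4\le K_1D^2$. Put*
$$\alpha=(12K_1)^{-1/2},\qquad\delta=8\varepsilon/\alpha,\qquad\psi_\theta=\langle\theta,\Psi\rangle/\sqrt D.$$
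*Suppose that for at least half of the $\theta\in\{\pm1\}^D$ there is a law $P_\theta$ with*
$$
\Big\|\frac{dP_\theta}{dP_0}-1-\delta y\psi_\theta\Big\|_{L^1(P_0)}\le\frac{\alpha\delta}{8},\qquad \mathrm{KL}(P_\theta\|P_0)\le K_2\delta^2. \tag{3}
$$
*If $D\ge C(K_1)$ and $n\le c(K_1,K_2)D/\varepsilon^2$, there are subfamilies $\mathcal G'\subseteq\mathcal G$ of these laws such that:*

- *under the uniform prior on $\mathcal G$, every decoder has excess risk greater than $\varepsilon$ with probability at least $3/4$;*
- *$\mathcal G'$ is $\varepsilon$-separated, and under the uniform prior on it, exact recovery fails with probability at least $3/4$.*

Theorems 3.1 and 3.2 follow by giving the entries of $\Theta$ small random signs and bounding the second-order term of the likelihood. Complete proofs are in the appendix.

## 4 Comparison with Existing Bounds

The closest work is Yang and Honorio (2020), and we know of no later improvement for their model.

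| | Yang and Honorio | This paper, under (2) | Upper bound |
|---|---|---|---|
| Exact recovery | $dr\log r+p$, non-identifiable class | $drp/\varepsilon^2$, separated class | $\tilde O(drp/\varepsilon^2)$ |
| Excess risk | $r\log r+p$, at a level exponentially small in $p$ | $drp/\varepsilon^2$ | $\tilde O(drp/\varepsilon^2)$ |

Other lower bounds concern forward networks with noiseless hidden layers. Bartlett et al (2019) give a VC dimension lower bound of order $d^2p^2\log p$. It uses bit extraction, expanding weights and a freely chosen input distribution. Theorem 3.4 rules out such quadratic growth in depth in our class at fixed noise.

For regression, Golestaneh et al (2024) obtain a rate of order $\sqrt{\log p/n}$ under $\ell_1$ constraints. Ganguli and Constantinescu (2026) state a rate of order $dp^2/n$ on the circle, using a local packing around a generic parameter. Ou and Bölcskei (2026) and Deng et al (2026) prove sharp covering bounds for entrywise bounded weights.

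These results do not apply to (1), where the network must generate the input distribution itself and cannot amplify a signal above its own noise. Our argument is also a local packing. The new ingredient is the construction behind Lemma 3.6, whose feature bounds are uniform in depth, width and rank.

Theorem 3.4 is a standard parameter-counting argument, included to show tightness. It is in the spirit of Long and Sedghi (2020), and of the TV covers of noisy networks in Fatollah Pour and Ashtiani (2022).

## Appendix A: Detailed proofs

The constants $c,C$ in the estimates below do not depend on $C_0$, which is chosen last.

### A.1 One register

For odd $C^1$ functions on $\mathbb R$, put $\|f\|_*=\sup_s|f'(s)|/(1+|s|)$. Let $\mathcal O$ be the space of those with finite norm.

**Lemma A.1.** *Let $d\ge8$ and $d/4\le t\le3d/4$. For a register with $Z_0=\xi_0$, define*
$$g_t(Z_d)=E[U_t\mid Z_d]-EU_t,\qquad h_t(Z_d)=E[\xi_t\mid Z_d].$$

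*(a) $\|U_t\|_8\le C$ and $c\le\|g_t\|_2\le\|g_t\|_4\le C$.*

*(b) $c/\sqrt d\le\|h_t\|_2\le\|h_t\|_4\le C/\sqrt d$.*

*(c) Let $s_0=(\phi(A_t)-\phi(A'_t))/d$. Then $E[s_0\mid y]=y\nu$ with $\nu\ge c\mu d^{-3/2}$. Moreover, $|E[f(s_0)\mid y]|\le C\nu\|f\|_*$ for $f\in\mathcal O$.*

*Proof.* We have $\lambda^d\ge1/4$. Put $B_i=\sum_{j\le i}\lambda^{-j}\xi_j$ and $B_{-1}=0$. Solving the recursion, which is Lindley's, gives
$$\lambda^{-i}Z_i=\max_{-1\le j<i}(B_i-B_j).$$
Doob's inequality yields $\|Z_i\|_8\le C\sqrt d$ for all $i\le d$. Since $Z_t\ge\lambda^tB_t$, we also have $P(Z_t\ge R\sqrt d)\ge c(R)>0$ for every fixed $R$.

Let $I_{i,j}$ indicate that $Z_i,\dots,Z_{j-1}$ are all positive, with $I_{i,i}=1$. Then $\partial Z_j/\partial Z_i=\lambda^{j-i}I_{i,j}$ almost everywhere. Embed the increments of $B$ in a Brownian motion run for time at most $16d$. The reflection principle gives
$$P(I_{i,d}=1\mid Z_i=z)\ge c\min(1,z/\sqrt d),\qquad z>0. \tag{4}$$

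(a) The upper bounds follow from the moment bound and Jensen's inequality. The map $z\mapsto E[Z_d\mid Z_t=z]$ is nondecreasing, and by (4) it has slope at least $c$ on $[\sqrt d,\infty)$. Choose a constant $R\ge1$ with $P(Z_t\le R\sqrt d)\ge1/2$. Writing the covariance with two independent copies of $Z_t$ gives
$$\operatorname{Cov}(U_t,Z_d)\ge c\sqrt d\;P\big(Z_t\ge(R+1)\sqrt d\big)\,P\big(Z_t\le R\sqrt d\big)\ge c\sqrt d.$$
This covariance is at most $\|g_t\|_2\|Z_d\|_2$, which proves the lower bound.

(b) For a Lipschitz $C^1$ function $f$ and $t\le j\le d$, Gaussian integration by parts in $\xi_t$ and in $\xi_j$ gives
$$E[\xi_tf(Z_d)]=E[\lambda^{d-t}I_{t,d}f'(Z_d)]=E[\lambda^{j-t}I_{t,j}\,\xi_jf(Z_d)].$$
Taking $f(z)=z$ and using (4) gives $E[h_t(Z_d)Z_d]\ge c$, hence the lower bound. Averaging over $j$, as in the Bismut–Elworthy–Li formula, gives
$$h_t(Z_d)=E\Big[\frac1{d-t+1}\sum_{j=t}^d\lambda^{j-t}I_{t,j}\,\xi_j\ \Big|\ Z_d\Big].$$
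The coefficients of the $\xi_j$ in the sum are predictable and bounded by one. The sum is therefore sub-Gaussian with $L^4$ norm at most $C\sqrt d$. This proves the upper bound.

(c) Run both labels with the same noise, obtaining values $s^+$ and $s^-$ of $s_0$. The recursion is monotone and 1-Lipschitz, so $0\le s^+-s^-\le2\mu/d$ and $E|s^\pm|\le C/\sqrt d$. By symmetry, $s^-$ has the law of $-s^+$. Hence $2\nu=E(s^+-s^-)$.

By (4), the run of $A$ with $y=-1$ stays positive through layer $t$ with probability at least $c/\sqrt d$. On that event, $s^+-s^-\ge\lambda^t\mu/d$. Thus $\nu\ge c\mu d^{-3/2}$. Finally, for $f\in\mathcal O$,
$$2|Ef(s^+)|\le\|f\|_*\,E\big[(s^+-s^-)(1+|s^+|+|s^-|)\big]\le\|f\|_*\big(2\nu+C\mu d^{-3/2}\big).\qquad\square$$

### A.2 One gate

Let $F(z)=E\phi(z+N)$ with $N\sim N(0,1)$. Then $F''$ is the standard normal density. Put $\kappa=F''(0)/2$.

**Lemma A.2.** *For $f\in\mathcal O$, the function $H_f(s,u)=Ef(J(s,u))$ is smooth and odd in each variable. There is a linear functional $\Lambda$ with $\Lambda(\mathrm{id})=1$ and $|\Lambda(f)|\le C\|f\|_*$ such that*
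$$|\partial_s\partial_uH_f(s,u)-\kappa\Lambda(f)|\le C\|f\|_*(|s|+|u|). \tag{5}$$

*Proof.* Oddness follows by relabeling $e$ or $e'$. The function $H_f$ is the restriction to a plane of the Gaussian convolution of a function on $\mathbb R^4$ whose gradient at $z$ has norm at most $\|f\|_*(1+|z|)$. Place one derivative on that function and the others on the Gaussian density. This bounds all derivatives of $H_f$ of orders two and three by $C\|f\|_*(1+|s|+|u|)$.

Define $\Lambda(f)=\partial_s\partial_uH_f(0,0)/\kappa$. Then (5) follows from the third derivatives when $|s|+|u|\le1$, and from the second derivatives otherwise. Differentiating $H_{\rm id}=\frac12\sum ee'F((es+e'u)/2)$ gives $\Lambda(\mathrm{id})=1$. $\square$

### A.3 General $d$ hidden layers

**Choice of sizes.** Given $2\le X\le dp$, let $k$ be the least odd integer with $X^{1/k}\le\sqrt r$, and let $q=\lfloor X^{1/k}\rfloor$. By minimality and (2),
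$$k\le2+2\log X/\log r\le\sqrt r/100. \tag{6}$$
We claim that $q\ge\max(2,k)$. This is clear for $k=1$. For $k\ge3$, minimality gives $X^{1/k}>r^{1/2-1/k}$. If $k\ge\log r$, this is at least $\sqrt r/3\ge k$. Otherwise it is at least $r^{1/6}\ge\log r>k$.

The claim gives $X/3\le q^k\le X$ and $(q-1)^k\ge q^k/4$. Apply this choice with $X=d/8$ to define $(q,k)$, and with $X=p/8$ to define $(b,\ell)$. By (6), all registers are read in layers within $[d/4,3d/4]$.

#### Proof of Lemma 3.5

The size estimates give $D\ge c\,drp$. The label, tag and index registers and the multiplication gates use $2+2qk+b\ell+4k\le r/4$ neurons. The accumulators and the wide gate each use at most $p/4$, so the network has width at most $p$.

Apart from the $m$ accumulator rows, all rows of $W_t$ are supported on the first group of at most $r/4$ neurons. Hence $\operatorname{rank}W_t\le r$.

Split the neurons into registers and gates. The register-to-gate block has squared Frobenius norm at most $(2(k+1)\gamma^2+p\ell\beta^2)/d\le1/(9d)$. The gate-to-gate block has squared Frobenius norm at most $k\gamma^2+p\beta^2\le1/4$. The gate-to-register block has norm at most $\|\Theta_t\|$. Therefore
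$$
\|W_t\|\le\left\|\begin{pmatrix}1-1/d&1/(3\sqrt d)\\ 1/(3\sqrt d)&1/2\end{pmatrix}\right\|\le1-\frac1{2d}. \tag{7}
$$
The last step uses $\frac1{2d}\big(\frac12-\frac1{2d}\big)\ge\frac1{9d}$. $\square$

#### Proof of Lemma 3.6

Work under $P_0$ and fix $t\in\mathcal T$. Given $(x,y)$, the paths of distinct registers and the gate noises are independent. The label registers and the gate noises used to compute $V_t$ are independent of $x$.

**Step 1: the multiplication gates.** Put $\bar u_i=E[u_i\mid x]$ and $e_i=E[|u_i|+u_i^2\mid x]$. These depend only on the final values of one tag pair. By Lemma A.1(a), $\bar u_i$ is centered, $\|\bar u_i\|_2\ge c$, and $\|\bar u_i\|_4+\|e_i\|_2\le C$.

For fixed $x$, define operators on $\mathcal O$ by
$$(T_if)(s)=\frac{E[H_f(\gamma s,\gamma u_i)\mid x]}{\kappa\gamma^2},\qquad \Pi f=\Lambda(f)\,\mathrm{id}.$$
Then $\Pi^2=\Pi$, and $\Pi$ has operator norm at most $C$. Since $\partial_sH_f(s,0)=0$, integrating (5) in its second variable shows that $T_i-\bar u_i\Pi$ has operator norm at most $C\gamma e_i$.

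Expand $T_1\cdots T_k$ into main terms and errors. Consecutive copies of $\Pi$ collapse, so a term with $j$ errors contains at most $j+1$ copies. Hence $T_1\cdots T_k-(\prod_i\bar u_i)\Pi$ has operator norm at most
$$\Delta:=C\Big(\prod_i(|\bar u_i|+C\gamma e_i)-\prod_i|\bar u_i|\Big).$$
Let $\pi_t=\prod_i\|\bar u_i\|_2$ and $Y_t=\prod_i\bar u_i/\pi_t$. Expanding $\Delta$ and using independence of the tag blocks gives
$$\|\Delta\|_2\le C\pi_t\big((1+C\gamma)^k-1\big)\le C\pi_t/\sqrt r.$$
Conditional independence gives $E[f(s_k)\mid x,y]=(\kappa\gamma^2)^kE[(T_1\cdots T_kf)(s_0)\mid x,y]$. By Lemma A.1(c), for every $f\in\mathcal O$,
$$
E[f(s_k)\mid x,y]=(\kappa\gamma^2)^k\nu\,\big(y\pi_tY_t\Lambda(f)+R(f)\big),\qquad|R(f)|\le C\Delta\|f\|_*. \tag{8}
$$

**Step 2: the wide gate.** Let $\Phi_s(\omega)=(F(\omega+\beta s)-F(\omega-\beta s))/\sqrt2$. Given $s_k=s$ and the readings, the mean of $V_t$ is $O^{\otimes\ell}$ applied to the array $\Phi_s(\beta\sum_jU_{j,a_j})$.

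The map $O^{\otimes\ell}$ annihilates any array that is constant in one of its indices. Writing $U_a=\prod_jU_{j,a_j}$, we may therefore replace the array by its mixed difference
$$
\sum_{I\subseteq[\ell]}(-1)^{\ell-|I|}\Phi_s\Big(\beta\sum_{j\in I}U_{j,a_j}\Big)=\beta^\ell U_a\int_{[0,1]^\ell}\Phi_s^{(\ell)}\Big(\beta\sum_j\vartheta_jU_{j,a_j}\Big)d\vartheta.
$$
Write the right side as $\kappa'U_af_a(s)$, where $\kappa'=\sqrt2\,\beta^{\ell+1}F^{(\ell+1)}(0)$. The function $f_a$ is odd.

We have $F''(z)=F''(0)Ee^{izN}$. Since $\ell$ is odd, this identity and Cauchy–Schwarz give
$$|F^{(\ell+1)}(0)|=F''(0)EN^{\ell-1}\ge F''(0),\qquad \sup|F^{(\ell+2)}|\le F''(0)E|N|^\ell\le\sqrt\ell\,|F^{(\ell+1)}(0)|.$$
Consequently $|f_a'(s)-1|\le\sqrt\ell\,\beta(|s|+\sum_jU_{j,a_j})$. The random function $\zeta_a=E[U_a(f_a-\mathrm{id})\mid x]\in\mathcal O$ thus satisfies
$$(E\|\zeta_a\|_*^2)^{1/2}\le C^\ell\beta.$$
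It depends only on the index coordinates of $x$.

Let $x^{(j)}$ be the coordinates of index block $j$. With $g_{t-2}$ applied coordinatewise, put
$$G_t=\bigotimes_{j=1}^\ell\frac{O\,g_{t-2}(x^{(j)})}{\|g_{t-2}\|_2}.$$
Then $EG_tG_t^\top=I_Q$. Since $O$ annihilates constants,
$$E[V_t\mid x,y]=\kappa'\|g_{t-2}\|_2^\ell\,E[s_k\mid x,y]\,G_t+\kappa'O^{\otimes\ell}\big(E[\zeta_a(s_k)\mid x,y]\big)_a.$$

**Step 3: normalization.** Let $x_j$ be the final value of accumulator $j$. Conditional independence gives $E[\xi_{t,j}V_t\mid x,y]=h_t(x_j)E[V_t\mid x,y]$. Define
$$\Psi_{t,j}=\frac{h_t(x_j)}{\|h_t\|_2}\,Y_tG_t,\qquad \rho_t=\|h_t\|_2\,\nu\,(\kappa\gamma^2)^k\pi_t\,\kappa'\|g_{t-2}\|_2^\ell.$$
Apply (8) to $\mathrm{id}$ and to each $\zeta_a$. The accumulator, tag and index coordinates are independent, and $b^\ell\le4Q$. Hence
$$(E|\mathcal E_{t,j}|^2)^{1/2}\le\sqrt Q\,\big(Cr^{-1/2}+C^\ell\beta\big)\le C\sqrt{Q/r}.$$
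The last step uses $C^\ell\le C^2p^{2\log C/\log r}\le C^2\sqrt p$, by (6).

Also by (6), $r^k\le r^2d^2\le L^2$ and $p^{\ell+1}\le L^5$. Therefore
$$|\rho_t|\ge c\mu d^{-2}(c/r^2)^k(c/p)^{\ell+1}\ge c\mu d^{-2}r^{-3k}p^{-2(\ell+1)}\ge c\mu L^{-18}.$$

**Step 4: moments.** Features with different $j$ are orthogonal because $h_t$ is centered. If $t\ne t'$, some tag pair occurs in $Y_t$ but not in $Y_{t'}$. Its centered factor makes the features orthogonal. Together with $EG_tG_t^\top=I$, this proves $E\Psi\Psi^\top=I$.

Write $|\Psi|^2=\sum_tX_tY_t^2|G_t|^2$, where $X_t=\sum_jh_t(x_j)^2/\|h_t\|_2^2$. Lemma A.1 and $b\ge\ell$ give
$$EX_t^2\le Cm^2,\qquad E|G_t|^4\le(b^2+Cb)^\ell\le CQ^2.$$
In $EY_t^2Y_{t'}^2$, tag block $i$ contributes $1$ if $\tau_i(t)\ne\tau_i(t')$, and at most $C$ otherwise. Since $q\ge k$,
$$\sum_{t,t'}EY_t^2Y_{t'}^2\le(q^2+Cq)^k\le Cq^{2k}.$$
The families $(X_t)$, $(Y_t)$ and $(G_t)$ are independent. Cauchy–Schwarz within the first and third gives $E|\Psi|^4\le CD^2$. $\square$

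### A.4 Proof of main theorems

#### Proof of Lemma 3.7

For every $\theta$ we have $\|\psi_\theta\|_2=1$, and the average of $\|\psi_\theta\|_4^4$ over $\theta$ is at most $3K_1$. By Markov's and Hölder's inequalities, at least $3/4$ of the $\theta$ satisfy $\|\psi_\theta\|_1\ge\|\psi_\theta\|_4^{-2}\ge\alpha$. Let $\mathcal G$ consist of those that also satisfy (3). Then $|\mathcal G|\ge2^D/4$.

A classifier $f$ has risk $(1-E_\theta[yf])/2$. By (3),
$$|E_\theta[yf]-\delta E_0[f\psi_\theta]|\le\varepsilon.$$
Let $f_\theta=\operatorname{sign}\psi_\theta$ and $\mathcal N(f)=\{\theta\in\mathcal G:E_0[f\psi_\theta]\ge\alpha/2\}$. For $\theta\in\mathcal G$, it follows that
$$E_\theta[yf_\theta]\ge7\varepsilon,\qquad\text{and}\qquad E_\theta[yf]<5\varepsilon\ \text{ if }\theta\notin\mathcal N(f). \tag{9}$$
Thus $f$ has excess risk greater than $\varepsilon$ whenever $\theta\notin\mathcal N(f)$.

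Bessel's inequality gives $|E_0[f\Psi]|\le1$. Hoeffding's inequality then gives, for large $D$,
$$|\mathcal N(f)|/|\mathcal G|\le4e^{-\alpha^2D/8}\le e^{-\alpha^2D/16}.$$

Build $\mathcal G'$ greedily: select a remaining $\theta$, then delete $\mathcal N(f_\theta)$, which contains $\theta$. This selects at least $e^{\alpha^2D/16}$ elements. By (9), the risk of $f_\theta$ under $\theta$ and under any later selection differs by more than $\varepsilon$. Hence $\mathcal G'$ is $\varepsilon$-separated.

In either problem, if the samples were drawn from $P_0$ independently of $\theta$, the decoder would succeed with probability at most $e^{-\alpha^2D/16}$. The KL divergence of the true experiment from this one is at most $nK_2\delta^2$. Data processing, applied to the indicator of success, gives Fano's bound
$$P(\text{success})\le\frac{nK_2\delta^2+\log2}{\alpha^2D/16}\le\frac14.\qquad\square$$

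#### Proof of Theorems 3.1 and 3.2

Take $\Psi$ from Lemma 3.6, so that $K_1$ and $\alpha$ are universal constants. For $\theta\in\{\pm1\}^D$, let row $j$ of $\Theta_t$ be $\delta\theta_{t,j}/(\rho_t\sqrt D)$, where $\theta_{t,j}\in\{\pm1\}^Q$. By (2),
$$\eta:=d^2p\,\|\Theta\|_F^2\le CL^{38}\delta^2/\mu^2\le C\delta L^{-2}.$$
In particular $\eta\le1/10$, and Lemma 3.5 applies.

No other neuron reads the accumulators. Given the other neurons, the only effect of $\Theta$ is to shift the accumulator noise $\xi=(\xi_{t,j})$ by $v=(\Theta_tV_t)_{t\in\mathcal T}$. Hence
$$\frac{dP_\theta}{dP_0}=E_0\big[e^{\langle v,\xi\rangle-|v|^2/2}\mid x,y\big].$$
For fixed $v$, a Gaussian calculation gives
$$E\big(e^{\langle v,\xi\rangle-|v|^2/2}-1-\langle v,\xi\rangle\big)^2=e^{|v|^2}-1-|v|^2\le|v|^4e^{|v|^2}. \tag{10}$$
Under $P_0$ we have $|V_t|\le|z_{t-1}|\le1+\sum_{i<d}|\xi_i|$, where $\xi_i$ is the full noise vector of layer $i$. Thus $|v|^2\le2\eta(1+\chi/(dp))$ with $\chi\sim\chi^2_{dp}$. The expectation of (10) is therefore at most $C\eta^2$.

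By Lemma 3.6,
$$E_0[\langle v,\xi\rangle\mid x,y]=\delta y\psi_\theta+\delta\langle\theta,\mathcal E\rangle/\sqrt D.$$
Averaged over $\theta$, the squared $L^2$ norm of the last term is at most $C\delta^2/r$. So for at least half of the $\theta$,
$$\Big\|\frac{dP_\theta}{dP_0}-1-\delta y\psi_\theta\Big\|_2\le C\delta\big(r^{-1/2}+L^{-2}\big)\le\frac{\alpha\delta}8.$$
For these $\theta$, we also have $\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)\le4\delta^2$. Lemma 3.7, with $D\ge c\,drp$, proves both theorems. $\square$

#### Proof of Theorem 3.3

We again rescale to unit noise. We first allow the activations to depend on the label, and then simulate the resulting network within (1).

**Step 1: an auxiliary network.** In this proof, let $m=\lfloor r/20\rfloor$ and let $\gamma$ be a small universal constant. Let $\mathcal T$ consist of $\lfloor d/20\rfloor\le m$ consecutive layers in $[d/2,3d/4]$.

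Use two families of $m$ register pairs, with reading differences $u_a,u'_a$ for $a\in\mathbb Z_m$. Use $m$ accumulators that have self-weight $\lambda$ from layer 2 onwards and the identity activation in layers $1,\dots,d-1$.

For each $t\in\mathcal T$ and each $a$, layer $t-1$ holds two copies of the gate $J(\gamma u_a,\gamma u'_{a+t})$. The first has the zero activation when $y=-1$, and the second has it when $y=1$. Let $V_{t,a}$ be the first output minus the second, and add $\Theta_tV_t$ to the accumulators in layer $t$.

Put $\varsigma^2=\sum_{t=1}^d\lambda^{2(d-t)}\le d$. At $\Theta=0$, the label is independent of $x$, and the final accumulator vector is $\varsigma N$ with $N\sim N(0,I_m)$.

Let $\bar u_a,\bar u'_a$ be the conditional means, given $x$, of the reading differences in layer $t-2$. Define
$$\Psi_{t,j,a}=N_j\,\bar u_a\bar u'_{a+t}/\|\bar u_a\|_2^2,\qquad\rho_t=\kappa\gamma^2\|\bar u_a\|_2^2\ge c\gamma^2.$$
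The map $(t,a)\mapsto(a,a+t)$ is injective, so these $D=|\mathcal T|m^2\ge c\,dr^2$ features are orthonormal. Each has bounded fourth moment, so $E_0|\Psi|^4\le K_1D^2$ with $K_1$ independent of $\gamma$.

Integrating (5) twice gives $|H_{\rm id}(s,u)-\kappa su|\le C|su|(|s|+|u|)$. With Lemma A.1(a), this yields
$$\big\|N_jE_0[V_{t,a}\mid x,y]/\rho_t-y\Psi_{t,j,a}\big\|_2\le C\gamma. \tag{11}$$

Take $\delta=16\varepsilon/\alpha$ and
$$\Theta_t[j,a]=\frac{\delta\,\varsigma\,\theta_{t,j,a}}{\lambda^{d-t}\rho_t\sqrt D}.$$
This shifts $N_j$ by $v_j=\delta D^{-1/2}\sum_{t,a}\theta_{t,j,a}V_{t,a}/\rho_t$. Averaged over $\theta$, we have $E|v|^2\le C\delta^2/\gamma^4$. By convexity, $\mathrm{KL}(P_\theta\|P_0)\le E|v|^2/2$.

For every fixed $v$,
$$E\big|e^{\langle v,N\rangle-|v|^2/2}-1-\langle v,N\rangle\big|\le3|v|^2.$$
This follows from (10) if $|v|\le1$, and from the triangle inequality otherwise. Together with (11), it shows that the $L^1$ error in (3) has average at most $C\delta(\gamma+\delta/\gamma^4)$. Choose $\gamma$ small, and then $\varepsilon$ small. By Markov's inequality, (3) holds for $3/4$ of the $\theta$, with a universal $K_2$.

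The entries of $\Theta_t$ have a common magnitude of at most $C\delta/(\gamma^2m)$. An $m\times m$ matrix of independent signs has norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). Since $m\ge cd$ and $\delta$ is small, all gate-to-accumulator blocks have norm at most $1/(3\sqrt d)$ for $3/4$ of the $\theta$. The register-to-gate blocks have norm at most $2\gamma/\sqrt d$.

Thus both (3) and (7) hold for at least half of the $\theta$. Lemma 3.7 applies to these auxiliary networks, with $2\varepsilon$ in place of $\varepsilon$.

**Step 2: simulation.** Encode the activations of layer $t$ by $o_t(y)\in\{0,1,-1\}^p$, using $0$ for ReLU, $1$ for the identity and $-1$ for zero. Set $o_0=o_d=0$ and $\Gamma=\sigma^{-1/2}$. Consider the ReLU network with the same matrices and with biases
$$\mathbf b_t(y)=\Gamma o_t(y)-\Gamma W_t\phi(o_{t-1}(y)),\qquad|\mathbf b_t(y)|\le2\Gamma\sqrt p.$$
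If all auxiliary states satisfy $|z_t|\le\Gamma$, induction shows that its states are $z_t+\Gamma o_t(y)$, so the outputs agree. Since $|z_t|\le\sum_i|\xi_i|$, this fails with probability at most $(d+1)\sqrt p/\Gamma$.

To remove the biases, add two registers $A,A'$ with $w_0=(M,-M)$, where $M=1/(2\sigma)$. Set their rows in $W_d$ to zero. Replace $\mathbf b_t(y)$ by
$$\frac{\mathbf b_t(1)\phi(A_{t-1})+\mathbf b_t(-1)\phi(A'_{t-1})}{\lambda^{t-1}M}.$$
The new weights have norm at most $C\sqrt{p\sigma}\le1/(2d)$, and only $13m+2\le r$ neurons are used. By (7), the network lies in $\mathcal F_{p,d,r}$.

Without noise in $A$ and $A'$, the replacement equals $\mathbf b_t(y)$. With noise, its error has $L^2$ norm at most $C\Gamma\sqrt p\,d/M$, because the register recursion is 1-Lipschitz. The chain rule bounds the KL divergence between the two path laws by $Cd^3p\sigma$.

The final and auxiliary laws of $(x,y)$ are therefore at TV distance
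$$\upsilon\le Cp^2\sqrt\sigma\le C\varepsilon^6p^{-4}.$$
We have $2\upsilon\le\varepsilon$ and $n\upsilon\le1/4$. Excess risks and pairwise distances change by at most $2\upsilon$, and the law of the sample changes by at most $n\upsilon$ in TV. The conclusions of Step 1 now give the theorem. $\square$

#### Proof of Theorem 3.4

In (1), $E|z_t|^2\le1+(t+1)p\sigma^2$. If every component of $W-W'$ has norm at most $\eta$, the chain rule gives
$$\mathrm{KL}(P_W\|P_{W'})\le\tfrac12\eta^2(d+1)(\sigma^{-2}+dp).$$
Each $W_t$ factors as $XY^\top$, with $X,Y\in\mathbb R^{p\times r}$ of norm at most one. A unit ball in dimension $j$ has an $\eta$-net of size at most $(3/\eta)^j$. By Pinsker's inequality, the laws in $\mathcal F_{p,d,r}$ have a TV cover of radius $\varepsilon/20$ and size $M$, where
$$\log M\le C\,drp\log\big(dp(1+1/\sigma)/\varepsilon\big).$$

Yatracos's minimum distance estimate $\hat P$ on this cover satisfies $\mathrm{TV}(\hat P,P_{W^*})\le3\varepsilon/20+2\Delta$ (Devroye and Lugosi, 2001, Theorem 6.3). Here $\Delta$ is the largest deviation between empirical and true probabilities over at most $M^2$ fixed sets. By Hoeffding's inequality, $\Delta\le\varepsilon/20$ with probability at least $3/4$.

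On this event $\mathrm{TV}(\hat P,P_{W^*})\le\varepsilon/4$. The Bayes classifier of $\hat P$ then has excess risk at most $\varepsilon/2$. In an $\varepsilon$-separated class, the member closest to $\hat P$ is $W^*$. $\square$
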